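# NECESSARY AND SUFFICIENT CONDITIONS FOR THE SOLVABILITY OF SYSTEMS OF GENERAL VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F$ be a Lipschitz mapping of a separable Hilbert space and let $\alpha>0$. We determine when all systems $f\in(Fu_1,\dots,Fu_k)+Bu+Mu$ are solvable, where $k$ and $f$ are arbitrary, $M$ is maximal monotone, and $B$ has closed bounded values and Hausdorff Lipschitz constant less than $\alpha$. If nonconvex values are allowed, this happens exactly when $F$ is strongly monotone with constant $\alpha$. For convex values it happens exactly when $F-\alpha I$ is topologically quasimonotone and $F$ satisfies a coercivity estimate along some sequence of radii. The existence proof rests on a selection theorem: in a separable Hilbert space, a $\xi$-Lipschitz mapping with closed bounded convex values has, for each $\xi'>\xi$, a continuous selection that multiplies the Hausdorff measure of noncompactness by at most $\xi'$. We also prove a converse of the Brezis–Browder theorem for systems in reflexive Banach spaces, for operators that are uniformly continuous on bounded sets.

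2020 Mathematics Subject Classification: 47J22, 47H05, 47H08, 49J40, 54C65.

Key words and phrases: general variational inclusion, relaxed Lipschitz mapping, quasimonotone mapping, continuous selection, measure of noncompactness.

## 1. Introduction

Variational inclusions describe equilibrium problems in which a nonlinear mapping is balanced against a maximal monotone constraint or constitutive law. A basic question is which assumptions on the nonlinear mapping guarantee a solution, whatever the maximal monotone term may be.

Two kinds of sufficient conditions are in use. Noor [14] and Liu-Ume-Kang [12] combined resolvents with Nadler's theorem [13]. They allow multivalued Lipschitz terms with arbitrary closed bounded values, but need a strongly monotone principal part. Brezis [3] and Browder-Hess [5] replaced monotonicity by pseudomonotonicity and coercivity; see [4], [9] for later existence theorems. That theory does not apply directly to multivalued Lipschitz terms with noncompact values, since in infinite dimensions even the identity plus the constant unit ball is not pseudomonotone. Less is known about necessary conditions. Ernst-Théra [7] proved that the variational inequalities of a bounded *linear* operator on a Hilbert space are solvable on all bounded closed convex sets if and only if the operator is pseudomonotone.

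In this paper we find the exact hypotheses for an existence theorem of the type in [12]. The assumptions of [12] pass to finite direct sums with unchanged constants, so such a theorem also solves coupled systems of every size. We characterize the Lipschitz principal parts for which all these systems are solvable, in a separable Hilbert space.

The answer depends on the values of the multivalued term. For nonconvex values, strong monotonicity is necessary, and systems of size two already force it (Theorem 4.4). For convex values, two much weaker asymptotic conditions are necessary and sufficient (Theorem 4.3). Their sufficiency comes from a selection theorem (Theorem 4.1), which brings convex-valued Lipschitz mappings within the theory of Brezis and Browder. The necessity proof also gives a nonlinear counterpart of the Ernst-Théra theorem in reflexive Banach spaces (Theorem 4.5). Theorems 4.3 and 4.5 concern systems of all sizes, and we do not characterize solvability of a single inclusion.

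## 2. Preliminaries

Below, $H$ is a real separable Hilbert space and $I$ is the identity. We write $CB(H)$ for the family of nonempty closed bounded subsets of $H$, $CC(H)$ for its convex members, and $d_H$ for the Hausdorff metric. The normal cone mapping of a closed convex set $K$ is $\partial I_K$. Products $H^k$ carry the Hilbert norm, and $F^{[k]}(u_1,\dots,u_k)=(Fu_1,\dots,Fu_k)$.

Let $N:H^3\to H$, $B,C:H\to CB(H)$ and $f\in H$, and let $M$ be maximal monotone. We study the problem of finding $u\in H$, $y\in Bu$, $z\in Cu$ with
$$f\in N(u,y,z)+Mu. \tag{2.1}$$
Two cases matter here.

(a) The inclusion $f\in N(Au,Bu,Cu)+M(gu)$ of [12] has the form (2.1) under the assumptions made there. The mapping $g$ is a bi-Lipschitz bijection, so $gu$ can serve as the unknown. Moreover, $N(Au,y,z)$ is a single point, by an observation of Liu-Li [11]. Indeed, for $x,x'\in Au$ put $d=N(x,y,z)-N(x',y,z)$, and choose $x_t\in A(u+td)$ with $x_t\to x'$ as $t\downarrow0$. Monotonicity gives $\langle N(x_t,y,z)-N(x,y,z),d\rangle\ge0$, whence $d=0$.

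(b) Let $F:H\to H$ and $B:H^k\to CB(H^k)$, and let $M$ be maximal monotone on $H^k$. The system
$$f\in F^{[k]}u+Bu+Mu,\qquad u\in H^k, \tag{2.2}$$
is problem (2.1) in $H^k$ with $N(u,y,z)=F^{[k]}u+y$.

DEFINITION 2.1. A mapping $B:H\to CB(H)$ is *$H$-Lipschitz with constant $\xi$* if $d_H(Bu,Bv)\le\xi\|u-v\|$ for all $u,v$.

DEFINITION 2.2. A mapping $F:H\to H$ is *essentially $\alpha$-monotone* if
$$\liminf_{n\to\infty}\big(\langle Fu_n,u_n-u\rangle-\alpha\|u_n-u\|^2\big)\ge0\quad\text{whenever }u_n\rightharpoonup u .$$
For $\alpha=0$ this is the usual topological notion of a *quasimonotone* mapping, which we also use for mappings from a reflexive Banach space to its dual.

DEFINITION 2.3. A mapping $F:H\to H$ is *intermittently $\alpha$-coercive* if
$$\liminf_{R\to\infty}R^{-2}\sup_{\|u\|\le R}\big(\alpha\|u\|^2-\langle Fu,u\rangle\big)=0 .$$

A strongly monotone mapping with constant $\alpha$ has both properties. It keeps them after the addition of any mapping with relatively compact range.

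DEFINITION 2.4 (cf. [12]). A mapping $G$ is *relaxed Lipschitz on a set $E$* if there is $r>0$ with $\langle Ga-Ga',a-a'\rangle\le-r\|a-a'\|^2$ for all $a,a'\in E$.

DEFINITION 2.5. A set $E=\{a_n:n\ge0\}\subset H$ is of *type I* if it is bounded and $\inf_{n\ne m}\|a_n-a_m\|>0$. It is of *type II* if $0<2\|a_n\|\le\|a_{n+1}\|\le\Gamma\|a_n\|$ for some $\Gamma$ and all $n$. A mapping $S=(S_1,\dots,S_k):H^k\to H^k$ is *$E$-evasive* if for every $v\in H^k$ there is an $i$ such that $S_i(v)\in E$ and $S_i(v)\ne v_i$.

Recall that $T$ is of class $(S)_+$ if $u_n\rightharpoonup u$ and $\limsup\langle Tu_n,u_n-u\rangle\le0$ imply $u_n\to u$. We need the following form of the Brezis–Browder theorem.

LEMMA 2.1 ([3], [5], [19, Theorem 32.A]). *Let $X$ be a real reflexive Banach space. Let $T:X\to X^*$ be continuous, bounded on bounded sets and of class $(S)_+$. If $M$ is maximal monotone with bounded domain, then $T+M$ is onto.*

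We also use three classical results.

- Kirszbraun's theorem [1]: a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
- Michael's theorem [1]: a lower semicontinuous mapping on $H$ with nonempty closed convex values in $H$ has a continuous selection.
- The minimax theorem [8]: $\min_y\sup_\lambda h=\sup_\lambda\min_y h$ if $h$ is convex and weakly lower semicontinuous in $y$ on a weakly compact convex set, and affine in $\lambda$ on a convex set.

## 3. Auxiliary constructions

Lemmas 3.1–3.3 supply the couplings for the necessity proofs. The first is a variant of the construction of Lin-Sternfeld [10]. Let $e_0,e_1,\dots$ be the unit vectors of $\ell_2$.

LEMMA 3.1. *There is a Lipschitz mapping $\psi:\ell_2\to\ell_2$ such that $\|\psi(z)-z\|\ge1/32$ for all $z$, and each $\psi(z)$ is a convex combination of at most three of the $e_n$.*

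*Proof.* Put $\gamma(n+t)=(1-t)e_n+te_{n+1}$ for $n\ge0$ and $0\le t\le1$, and put $\gamma(t)=e_0$ for $t<0$. Let $d(z)=\operatorname{dist}(z,\gamma(\mathbb R))$ and $U=\{d<1/8\}$.

For $z\in U$, the weights $w_m=(z_m-1/8)_+$ vanish outside two consecutive indices, and some coordinate of $z$ exceeds $3/8$. Put $s(z)=\sum mw_m/\sum w_m$. Then there is an $n$ with
$$z_n>3/8,\qquad |n-s(z)|\le1. \tag{3.1}$$
If $z'\in U$ and $\|z-z'\|<1/4$, the weights of both points are supported in $\{n-1,n,n+1\}$ and have sum at least $1/4$. Hence $s$ is locally Lipschitz on $U$ with a uniform constant.

Choose Lipschitz functions $\kappa:[0,\infty)\to[0,1]$ and $\beta:[0,\infty)\to[-2,2]$ with
$$\kappa=1\text{ on }[0,\tfrac1{16}],\quad \kappa=0\text{ on }[\tfrac1{10},\infty),\quad \beta=2\text{ on }[0,\tfrac1{32}],\quad \beta=-2\text{ on }[\tfrac1{16},\infty).$$
Define $\psi=e_0$ outside $U$, and
$$\psi(z)=e_0+\kappa(d(z))\big[\gamma\big(s(z)+\beta(d(z))\big)-e_0\big],\qquad z\in U.$$
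This mapping is locally Lipschitz on $\ell_2$ with a uniform constant, and hence Lipschitz.

Suppose that $\|\psi(z)-z\|<1/32$. If $\psi(z)\in\gamma(\mathbb R)$, then $d(z)<1/32$, so $\psi(z)=\gamma(s(z)+2)$ is supported on indices $m>s(z)+1$. If $\psi(z)\notin\gamma(\mathbb R)$, then $z\in U$, $0<\kappa(d(z))<1$, $\beta(d(z))=-2$ and $s(z)>2$. In this case $\psi(z)$ is supported on indices $m<s(z)-1$. In both cases $\psi(z)_n=0$ for the index $n$ of (3.1), a contradiction. □

LEMMA 3.2. *If $E$ is of type I or II, then there is a Lipschitz $E$-evasive mapping $\Phi:H^p\to H^p$ for some $p$.*

*Proof.* Let $E$ be of type II, and put $r_n=\|a_n\|$. Define $\omega:[0,\infty)\to H^2$ by
$$\omega(r_n)=(a_{n+1},a_{n+1}),\qquad \omega\big(\tfrac12(r_n+r_{n+1})\big)=(a_{n+2},a_{n+1}),$$
with affine interpolation between these nodes and with $\omega$ constant on $[0,r_0]$. Its Lipschitz constant is at most $4\Gamma^2$. For each $t$, one coordinate of $\omega(t)$ belongs to $E$ and has norm greater than $t$. Thus $\Phi(y)=\omega(\|y\|)$ is $E$-evasive.

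Now let $E$ be of type I. Put $p=257$, $h=1/(2p(p+1))$ and
$$G_j=p^{-1}\big(\mathbb Z+j/(p+1)\big),\qquad 1\le j\le p.$$
These grids are at distance at least $2h$ from each other and from $0$. Let $X_j$ consist of those $x\in\psi(\ell_2)$ whose coordinates are all at distance at least $h$ from $G_j$. Each $x\in\psi(\ell_2)$ belongs to all but at most three of the $X_j$.

For $x\in X_j$, obtain $q_j(x)$ by rounding each coordinate down to $G_j\cup\{0\}$. Then $\|q_j(x)-x\|\le2/p$, and $q_j(x)=q_j(x')$ whenever $x,x'\in X_j$ and $\|x-x'\|<h$. The set $q_j(X_j)$ is a countable subset of the unit ball. Fix an injection $\iota_j$ of it into $E$.

Both $\iota_jq_j$ and $\iota_j^{-1}$ are bounded, and each takes equal values at any two points closer than a fixed positive distance. They are therefore Lipschitz. Extend them to Lipschitz mappings $\varphi_j:\ell_2\to H$ and $\vartheta_j:H\to\ell_2$. After composing with a metric projection, we may assume that $\|\vartheta_j\|\le1$. Put
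$$z(y)=\frac1p\sum_{j=1}^p\vartheta_j(y_j),\qquad \Phi_j(y)=\varphi_j\big(\psi(z(y))\big).$$

Suppose that evasiveness fails at $y$, and let $x=\psi(z(y))$. Whenever $x\in X_j$, we have $\Phi_j(y)=\iota_jq_j(x)\in E$. Hence $y_j=\iota_jq_j(x)$ and $\vartheta_j(y_j)=q_j(x)$. It follows that
$$\|z(y)-x\|\le\frac2p+\frac{3\cdot2}{p}<\frac1{32},$$
contrary to Lemma 3.1. □

LEMMA 3.3. *If $E$ is of type I or II and $\varepsilon>0$, then for some $k$ there is an $E$-evasive mapping $S:H^k\to H^k$ with Lipschitz constant at most $1+\varepsilon$.*

*Proof.* Let $\Phi$ be as in Lemma 3.2, with Lipschitz constant $L$. Choose integers $m\ge1/\varepsilon$ and $m'>m\max(1,L^2)$. Write the points of $H^k=\prod_{j=m}^{m'}(H^p)^j$ as $v=(v^m,\dots,v^{m'})$, and let $\bar v^j\in H^p$ be the mean of the $j$ entries of $v^j$. Define the blocks of $S$ by
$$S^m(v)=\big(\Phi(\bar v^{m'}),\dots,\Phi(\bar v^{m'})\big),\qquad S^{j+1}(v)=(\bar v^j,\dots,\bar v^j)\quad(m\le j<m').$$
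Since $\|\bar v^j-\bar w^j\|^2\le\|v^j-w^j\|^2/j$, we have
$$\|Sv-Sw\|^2\le\frac{mL^2}{m'}\|v^{m'}-w^{m'}\|^2+\sum_{j=m}^{m'-1}\frac{j+1}{j}\|v^j-w^j\|^2\le(1+\varepsilon)\|v-w\|^2.$$

Given $v$, choose $i$ with $a=\Phi_i(\bar v^{m'})\in E$ and $a\ne\bar v_i^{m'}$. If evasiveness of $S$ failed at $v$, every entry of $v^m$ would have $i$th coordinate $a$. The same would then hold successively for $v^{m+1},\dots,v^{m'}$. This gives $\bar v_i^{m'}=a$, a contradiction. □

We next prepare the selection theorem. Let $B:H\to CC(H)$ be $H$-Lipschitz with constant $\xi$, and let $\pi(w,x)$ be the point of $Bw$ nearest to $x$. The mapping $\pi$ is nonexpansive in $x$, and the variational characterization of projections gives
$$\|\pi(w,x)-\pi(w',x)\|^2\le d_H(Bw,Bw')\big(\operatorname{dist}(x,Bw)+\operatorname{dist}(x,Bw')\big).$$
Hence $\pi$ is continuous.

Fix increasing finite-rank orthogonal projections $P_j$ converging strongly to $I$, and put
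$$W_j=\{w\in P_jH:\|w\|\le j\},\qquad \tau_j(u)=\|(I-P_j)u\|,\qquad \delta_j=(2j+2)4^{-j}.$$
Starting from $Y_0=\{0\}$ and $Q_0=0$, define recursively the compact sets
$$Y_j=Y_{j-1}\cup\pi\Big(W_j\times\big(Y_{j-1}\cup\{x\in Q_{j-1}H:\|x\|\le j\}\big)\Big).$$
At each step choose a finite-rank orthogonal projection $Q_j$ whose range contains those of $P_j$ and $Q_{j-1}$, and such that
$$\|(I-Q_j)x\|\le4^{-j}\quad\text{for }x\in Y_j. \tag{3.2}$$

LEMMA 3.4. *Let $u\in H$, let $J\ge\max(1,\|u\|)$ be an integer, and let $z\in Y_J\cap B(P_Ju)$. Then there is $x\in Bu$ such that*
$$\|x-z\|\le\xi\tau_J(u)+\delta_J,\qquad \|(I-Q_j)x\|\le\xi\tau_j(u)+\delta_j\quad\text{for all }j\ge J. \tag{3.3}$$

*Proof.* Since $Bu$ is weakly compact, it suffices to satisfy (3.3) for $J\le j<m$, with $m>J$ fixed. Put $P_j'=P_j$ for $J\le j<m$ and $Q_j'=Q_j$ for $J<j<m$. Put also $Q_J'=0$ and $P_m'=Q_m'=I$. The sets
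$$\mathcal E=\{e:\|(I-Q_j')e\|\le(2j+1)4^{-j}\text{ for }J\le j<m\},\qquad Z=Bu-z-\mathcal E$$
are convex and weakly compact. We claim that for all positive $\lambda_J,\dots,\lambda_{m-1}$ there is $y\in Z$ with
$$\sum_j\lambda_j\|(I-Q_j')y\|^2\le\xi^2\sum_j\lambda_j\tau_j(u)^2. \tag{3.4}$$

Let $D=\sum\lambda_j(I-P_j')$ and $D'=\sum\lambda_j(I-Q_j')$. For $J<i\le m$ put $d_i=\lambda_J+\dots+\lambda_{i-1}$ and $c_i=d_i^{-1}-d_{i+1}^{-1}>0$, where $d_{m+1}^{-1}=0$. The operator $D$ vanishes on $P_JH$ and equals $d_iI$ on the range of $P_i'-P_{i-1}'$. The same description holds for $D'$ with the projections $Q_i'$. Therefore
$$\sum_ic_iP_i'D=I-P_J,\qquad \sum_ic_iQ_i'D'=I. \tag{3.5}$$

Consider the points
$$w_i=P_Ju+\sum_{l=J+1}^ic_lP_l'Du,\qquad J\le i\le m.$$
By (3.5), $w_m=u$. For $J<s\le i$, the component of $w_i$ in the range of $P_s'-P_{s-1}'$ is that of $u$ multiplied by $d_s(c_s+\dots+c_i)\in[0,1]$. Hence $\|w_i\|\le\|u\|$, and $w_i\in W_i$ for $i<m$.

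Put $x_J=z$, $x_i=\pi(w_i,x_{i-1})$ and $r_i=x_i-x_{i-1}$. Then $x_m\in Bu$, $x_i\in Y_i$ for $i<m$, and
$$\|r_i\|\le\xi\|w_i-w_{i-1}\|=\xi c_i\|P_i'Du\|.$$
Write $x_m-z=y+e$, where $y=\sum_iQ_i'r_i$ and $e=\sum_{i<m}(I-Q_i)r_i$. By (3.2),
$$\|(I-Q_j')e\|\le\sum_{J<i<m}2\cdot4^{-\max(i,j)}\le(2j+1)4^{-j}.$$
Thus $e\in\mathcal E$ and $y\in Z$. The Cauchy–Schwarz inequality and (3.5) give
$$\begin{aligned}\langle D'y,y\rangle=\sum_i\langle Q_i'D'y,r_i\rangle&\le\xi\Big(\sum_ic_i\|Q_i'D'y\|^2\Big)^{1/2}\Big(\sum_ic_i\|P_i'Du\|^2\Big)^{1/2}\\&=\xi\langle D'y,y\rangle^{1/2}\langle Du,u\rangle^{1/2}.\end{aligned}$$
This proves (3.4).

By the minimax theorem, a single $y\in Z$ satisfies (3.4) for all positive weights. Hence $\|(I-Q_j')y\|\le\xi\tau_j(u)$ for $J\le j<m$. Write $y=x-z-e$ with $x\in Bu$ and $e\in\mathcal E$. Since $Q_J'=0$ and $\|(I-Q_j)z\|\le4^{-j}$ for $j\ge J$, the point $x$ satisfies the required inequalities. □

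REMARK 3.1. The step $x_i=\pi(w_i,x_{i-1})$ is Nadler's selection rule [13], on which the algorithms of [12] are based. The comparison of weighted norms is in the spirit of nonlinear interpolation [18].

## 4. Existence and nonexistence theorems

For a bounded set $D\subset H$, let $\chi(D)$ be the infimum of those $r$ for which finitely many balls of radius $r$ cover $D$.

THEOREM 4.1. *Let $B:H\to CC(H)$ be $H$-Lipschitz with constant $\xi$, and let $\xi'>\xi$. Then $B$ has a continuous selection $b$ such that $\chi(b(D))\le\xi'\chi(D)$ for every bounded set $D$. Moreover, $u_n\rightharpoonup u$ and $b(u_n)\rightharpoonup y$ imply*
$$\limsup\|b(u_n)-y\|\le\xi'\limsup\|u_n-u\|. \tag{4.1}$$

*Proof.* We use the notation of Lemma 3.4. The positive numbers $\sigma_j(u)=\xi'\tau_j(u)+2\delta_j$ decrease to zero as $j\to\infty$. With $\theta_0=\max(\xi/\xi',1/2)$ we have $\xi\tau_j+\delta_j\le\theta_0\sigma_j$. Let $\mathcal J(u)$ be the set of integers $j\ge\max(1,\|u\|)$, and put
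$$B_0u=\Big\{x\in Bu:\ \sup_{j\in\mathcal J(u)}\frac{\|(I-Q_j)x\|}{\sigma_j(u)}<1\Big\}.$$
This set is convex. It is nonempty by Lemma 3.4, applied with $J=\min\mathcal J(u)$ and $z=\pi(P_Ju,0)$.

We show that $B_0$ is lower semicontinuous. Let $x\in B_0u$ and $\varepsilon>0$, and let $\theta\in[\theta_0,1)$ bound the supremum above. Choose $n$ with $\theta+8/n<1$. Then choose integers $J_1<\dots<J_n$ such that $J_1-1>\max(\|u\|,\|x\|)$ and the numbers $s_l=\sigma_{J_l-1}(u)$ satisfy
$$4s_1<\varepsilon,\qquad s_{l+1}\le s_l/2.$$

Let $u'$ be so close to $u$ that $\|u'\|\le J_1$, $\mathcal J(u')\subset\mathcal J(u)$ and $2\xi'\|u'-u\|\le s_n$. The point $z_l=\pi(P_{J_l}u',Q_{J_l-1}x)$ belongs to $Y_{J_l}\cap B(P_{J_l}u')$, and
$$\|z_l-x\|\le\|Q_{J_l-1}x-x\|+\xi\|P_{J_l}u'-u\|\le2s_l+\xi\|u'-u\|.$$
Apply Lemma 3.4 to $u'$, $J_l$ and $z_l$, and call the resulting point $x_l\in Bu'$. Since $\|x_l-z_l\|\le s_l+\xi'\|u'-u\|$, we get $\|x_l-x\|\le4s_l$. Therefore $x'=n^{-1}\sum x_l\in Bu'$ satisfies $\|x'-x\|<\varepsilon$.

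For $j\in\mathcal J(u')$ we have
$$\|(I-Q_j)x_l\|\le\begin{cases}\theta\sigma_j(u'),&J_l\le j,\\ \theta\sigma_j(u)+4s_l,&J_l>j,\end{cases}\qquad\quad \sum_{l:\,J_l>j}s_l\le2\sigma_j(u).$$
Thus $\|(I-Q_j)x'\|\le\theta\sigma_j(u')$ for $j\ge J_n$. For the finitely many remaining $j\in\mathcal J(u')$,
$$\|(I-Q_j)x'\|\le(\theta+8/n)\max\{\sigma_j(u),\sigma_j(u')\}<\sigma_j(u')$$
once $u'$ is close enough to $u$. Then $x'\in B_0u'$, which proves lower semicontinuity.

Michael's theorem, applied to $u\mapsto\overline{B_0u}$, gives a continuous selection $b$ of $B$ with
$$\|(I-Q_j)b(u)\|\le\xi'\|(I-P_j)u\|+2\delta_j,\qquad j\in\mathcal J(u). \tag{4.2}$$
The estimate for $\chi$ follows from (4.2) and the standard formula $\chi(D)=\lim_j\sup_{u\in D}\|(I-P_j)u\|$, which also holds with $Q_j$ in place of $P_j$. Finally, in the situation of (4.1) we have $Q_jb(u_n)\to Q_jy$. For large $j$ this yields
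$$\limsup_n\|b(u_n)-y\|\le\xi'\limsup_n\|u_n-u\|+\xi'\tau_j(u)+2\delta_j+\|(I-Q_j)y\|.$$
Letting $j\to\infty$ proves (4.1). □

REMARK 4.1. In infinite dimensions there is no uniformly continuous way to choose a point from every member of $CC(H)$ [15]. For compact values it is well known that $B$ itself satisfies $\chi(B(D))\le\xi\chi(D)$, but for noncompact values this fails even when $D$ is a point. Theorem 4.1 shows that, for convex values in $H$, Nadler's theorem follows from Darbo's theorem [6] in its version for $\chi$. Continuous selections were used earlier to combine multivalued contractions with compact mappings [16].

THEOREM 4.2. *Let $N:H^3\to H$ be Lipschitz, with constants $\eta$ and $\zeta$ in its second and third arguments. Let $B,C:H\to CC(H)$ be $H$-Lipschitz with constants $\xi$ and $\nu$, and let $\eta\xi+\zeta\nu<\alpha$. Suppose that $N(\cdot,y,z)$ is essentially $\alpha$-monotone for all $y,z$, and that $N(\cdot,0,0)$ is intermittently $\alpha$-coercive. Then (2.1) has a solution for every maximal monotone $M$ and every $f\in H$.*

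*Proof.* Choose $\xi'>\xi$ and $\nu'>\nu$ with $\ell=\eta\xi'+\zeta\nu'<\alpha$. Let $b$ and $c$ be the corresponding selections of $B$ and $C$ from Theorem 4.1. The mapping $Tu=N(u,b(u),c(u))-f$ is continuous and has at most linear growth.

Suppose that $u_n\rightharpoonup u$ and $\limsup\langle Tu_n,u_n-u\rangle\le0$. Every subsequence has a further subsequence along which $b(u_n)\rightharpoonup y$, $c(u_n)\rightharpoonup z$ and $\|u_n-u\|\to r$. Along it, (4.1) gives
$$0\ge\liminf\langle N(u_n,y,z),u_n-u\rangle-\ell r^2\ge(\alpha-\ell)r^2.$$
Hence $r=0$, and $T$ is of class $(S)_+$.

Fix $u_0$ and $m_0\in Mu_0$. Uniformly for $\|u\|=R$,
$$\langle Tu+m_0,u-u_0\rangle\ge\langle N(u,0,0),u\rangle-\ell R^2-O(R).$$
By Definition 2.3, there is $R>\|u_0\|$ for which the left side is positive on the whole sphere. Let $K$ be the closed ball of radius $R$ about $0$. By Rockafellar's sum theorem [19], $M+\partial I_K$ is maximal monotone. Lemma 2.1 gives $u\in K$, $m\in Mu$ and $n\in\partial I_K(u)$ with $Tu+m+n=0$. If $\|u\|=R$, then
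$$0=\langle Tu+m+n,u-u_0\rangle\ge\langle Tu+m_0,u-u_0\rangle>0,$$
which is impossible. Thus $n=0$, and $(u,b(u),c(u))$ solves (2.1). □

THEOREM 4.3. *Let $F:H\to H$ be Lipschitz and let $\alpha>0$. The following are equivalent:*

(i) *the system (2.2) has a solution for every $k$, every $f$, every maximal monotone $M$, and every $B:H^k\to CC(H^k)$ that is $H$-Lipschitz with a constant less than $\alpha$;*

(ii) *the equation $F^{[k]}u-\xi u+Mu=0$ has a solution for every $k$, every $\xi\in(0,\alpha)$, and every monotone Lipschitz $M:H^k\to H^k$;*

(iii) *$F$ is essentially $\alpha$-monotone and intermittently $\alpha$-coercive.*

*Proof.* Both properties in (iii) pass to $F^{[k]}$. For the first, add over the coordinates. For the second, the supremum in Definition 2.3 grows by at most the factor $k$. Thus (iii) implies (i) by Theorem 4.2. Condition (ii) is a special case of (i).

Suppose that (iii) fails. The property that fails also fails with some $\xi\in(0,\alpha)$ in place of $\alpha$. Put $G=F-\xi I$, and let $L>0$ be a Lipschitz constant of $G$. We first show that $G$ is relaxed Lipschitz on a set of type I or II.

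If essential monotonicity fails, there is a sequence $u_n\rightharpoonup u$ such that $Gu_n$ converges weakly and $\langle Gu_n,u_n-u\rangle\to-c<0$. Then
$$\lim_n\lim_m\langle Gu_n-Gu_m,u_n-u_m\rangle=-2c.$$
So some subsequence $(a_n)$ satisfies $\langle Ga_n-Ga_m,a_n-a_m\rangle\le-c$ for all $n\ne m$. It is bounded, and $\|a_n-a_m\|^2\ge c/L$. It is therefore a set of type I on which $G$ is relaxed Lipschitz.

If intermittent coercivity fails, there are $c>0$ and $R_0>\|G0\|/L$ with the following property: for each $R\ge R_0$, some $a$ satisfies $\|a\|\le R$ and $\langle Ga,a\rangle\le-cR^2$. Since $\|Ga\|\le2LR$, we have $\|a\|\ge cR/(2L)$ and $c\le2L$. Choose such points $a_n$ for $R_n=(8L/c)^nR_0$. They form a set of type II, and for $m<n$,
$$\langle Ga_n-Ga_m,a_n-a_m\rangle\le-cR_n^2+4LR_nR_m\le-\tfrac c2R_n^2\le-\tfrac c8\|a_n-a_m\|^2.$$

In either case, let $E$ be the set obtained and $r$ its constant from Definition 2.4. Put $\rho=r/L^2$. Expanding the square shows that $I+\rho G$ is Lipschitz on $E$ with constant $\theta=(1-r^2/L^2)^{1/2}<1$. Extend its restriction to $E$ to a $\theta$-Lipschitz mapping $W:H\to H$, and put $A=(I-W)/\rho$. Then $A$ is Lipschitz and strongly monotone with constant $\mu=(1-\theta)/\rho$, and $G+A=0$ on $E$.

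By Lemma 3.3, there is an $E$-evasive mapping $S$ on some $H^k$ with Lipschitz constant at most $1+\mu/L$. The mapping
$$M=A^{[k]}+L(I-S)$$
is Lipschitz and monotone. Suppose that $G^{[k]}v+Mv=0$. Choose $i$ with $a=S_i(v)\in E$ and $a\ne v_i$. The $i$th equation gives
$$0=\big\langle(G+A)v_i-(G+A)a+L(v_i-a),\,v_i-a\big\rangle\ge\mu\|v_i-a\|^2>0.$$
This contradiction shows that (ii) fails. □

REMARK 4.2. In [12], the relaxed Lipschitz property is a hypothesis on one of the perturbing terms. The proof shows that this property of some $F-\xi I$ with $\xi<\alpha$, on a set of type I or II, is the only obstruction to (i).

THEOREM 4.4. *Let $F:H\to H$ be Lipschitz and let $\alpha>0$. The following are equivalent:*

(i) *the system (2.2) has a solution for every $k$, every $f$, every maximal monotone $M$, and every $B:H^k\to CB(H^k)$ that is $H$-Lipschitz with a constant less than $\alpha$;*

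(ii) *the same holds when $k=2$, $M$ is a subdifferential, and $B$ has compact values;*

(iii) *$F$ is strongly monotone with constant $\alpha$.*

*Proof.* That (iii) implies (i) is contained in [12]. Indeed, $T=(F^{[k]}+M)^{-1}$ is everywhere defined and $\alpha^{-1}$-Lipschitz, so Nadler's theorem applies to $y\mapsto B(T(f-y))$. Clearly (i) implies (ii).

Suppose that (iii) fails. Then $F-\alpha I$ is not monotone on some line. Since Lipschitz functions are absolutely continuous, there are $a\in H$ and a unit vector $e$ such that $\phi(t)=\langle F(a+te),e\rangle$ has a derivative $\gamma<\alpha$ at $t=0$.

We use a Lipschitz version of Strother's example [17]. Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbb D$ be the closed unit disc. Let $Z(t)$ be the unit circle for $|t|\le1/2$, and put
$$Z(t)=\{\exp(i\theta)\,t/|t|:\ |\theta|\le2\pi(1-|t|)_+\},\qquad |t|\ge1/2.$$
This mapping is $H$-Lipschitz with constant $2\pi+2<9$. Its values consist of unit vectors, and $Z(t)=\{t\}$ when $|t|=1$. Consequently,
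$$|x+n|\ge1\quad\text{for }t\in\mathbb D,\ x\in Z(t),\ n\in\partial I_{\mathbb D}(t). \tag{4.3}$$

Choose $\xi>\max(\gamma,0)$ and $\varepsilon>0$ with $\xi+9\varepsilon<\alpha$. Put $\bar a=(a,a)$, and define the isometry $V:\mathbb R^2\to H^2$ by $Vt=(t_1e,t_2e)$. For $r>0$ let $K=\bar a+rV\mathbb D$, $f=V(\phi(0),\phi(0))$ and
$$Mu=(\xi-\gamma)(u-\bar a)+\partial I_K(u),\qquad Bu=-\xi(u-\bar a)+\varepsilon r\,VZ\big(V^*(u-\bar a)/r\big).$$
These data are admissible in (ii). A solution must have the form $u=\bar a+rVt$ with $t\in\mathbb D$. Applying $V^*$ to (2.2), we obtain
$$0\in\big(\phi(rt_j)-\phi(0)-\gamma rt_j\big)_{j=1,2}+\varepsilon rZ(t)+\partial I_{\mathbb D}(t).$$
The first term is $o(r)$ uniformly in $t$. For small $r$ this contradicts (4.3). □

REMARK 4.3. The size $k=2$ in (ii) cannot in general be reduced to $k=1$. For $H=\mathbb R$ and $k=1$, the function $u\mapsto\max Bu$ is a Lipschitz selection with the same constant, so Theorem 4.3 applies.

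THEOREM 4.5. *Let $X$ be a real reflexive Banach space, and let $F:X\to X^*$ be uniformly continuous on bounded sets. The following are equivalent:*

(i) *$F$ is quasimonotone;*

(ii) *$F^{[k]}+M$ has dense range for every $k$ and every maximal monotone $M$ on $X^k$ with bounded domain.*

*Proof.* Note that $F$ is bounded on bounded sets. Assume (i). By Troyanski's renorming theorem, $X^k$ has an equivalent norm whose duality mapping $J$ is continuous and of class $(S)_+$ (see [19, Chapter 32]). Lemma 2.1 shows that $F^{[k]}+\varepsilon J+M$ is onto for each $\varepsilon>0$. Since the domain of $M$ is bounded, (ii) follows.

Suppose that (i) fails. After translations, multiplication by a positive constant and passage to a subsequence, we have
$$u_n\rightharpoonup0,\qquad Fu_n\rightharpoonup0,\qquad \langle Fu_n,u_n\rangle\to-1.$$
The norms $\|u_n\|$ are eventually bounded away from zero. By the Bessaga–Pełczyński selection principle [2], we may assume that $(u_n)$ is a basic sequence. It then has bounded biorthogonal functionals $u_n^*\in X^*$. Passing to a further subsequence, we may also assume that
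$$|\langle Fu_n+u_n^*,u_m\rangle|\le1/16\quad\text{for all }n,m. \tag{4.4}$$

Let $\Delta=\{t\in\ell_2:t_n\ge0,\ \sum t_n\le1\}$ and $K=\{\sum t_nu_n:t\in\Delta\}$. The mapping $t\mapsto\sum t_nu_n$ is affine and injective on $\Delta$. It is weakly continuous there because $u_n\rightharpoonup0$. Thus $K$ is convex and weakly compact. Put $R=\sup\|u_n\|$. By uniform continuity and boundedness, there is $\Lambda>0$ with
$$2R\|Fv-Fv'\|\le\frac18+\frac{\Lambda}{2R}\|v-v'\|,\qquad v,v'\in K. \tag{4.5}$$

Lemma 3.3 gives an $\{e_n\}$-evasive mapping $S$ on some $(\ell_2)^k$ with Lipschitz constant at most $1+1/(2\Lambda)$. After projecting each coordinate onto $\Delta$, we may assume that $S$ takes values in $\Delta^k$. The mapping $p(t)=(\Lambda+\frac12)t-\Lambda S(t)$ is monotone and continuous. For $v\in K^k$ with coefficients $t\in\Delta^k$, define
$$(Pv)_i=\sum_np(t)_{i,n}\,u_n^* .$$
The series converges absolutely, and $\langle Pv,v'\rangle=\langle p(t),t'\rangle$ whenever $v'\in K^k$ has coefficients $t'$. Hence $P$ is monotone.

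Let $M$ be a maximal monotone extension of $P+\partial I_{K^k}$, and let $m\in Mv$. If $v\notin K^k$, separation and weak compactness give $v'\in K^k$ and $x^*\in\partial I_{K^k}(v')$ with $\langle x^*,v-v'\rangle>0$. Large multiples of $x^*$ then contradict monotonicity. Thus $v\in K^k$, and the domain of $M$ is bounded. Testing monotonicity at $v+h(v'-v)$ and letting $h\downarrow0$ gives
$$\langle Pv-m,v'-v\rangle\ge0\quad\text{for all }v'\in K^k. \tag{4.6}$$

Now let $f=F^{[k]}v+m$. Choose $i$ and $n$ with $S_i(t)=e_n\ne t_i$. Put $d=e_n-t_i$ and $s=d_n>0$. Then $\sum_l|d_l|\le2s$, so $\|u_n-v_i\|\le2Rs$. By (4.4) and (4.5),
$$\langle Fv_i,u_n-v_i\rangle\le-\tfrac78s+s\big(\tfrac18+\Lambda s\big).$$
Moreover,
$$\langle(Pv)_i,u_n-v_i\rangle=\tfrac12s-(\Lambda+\tfrac12)\|d\|^2\le\tfrac12s-\Lambda s^2.$$
Apply (4.6) with $v'$ obtained from $v$ by replacing $v_i$ with $u_n$. This gives
$$0\le\langle Fv_i+(Pv)_i-f_i,u_n-v_i\rangle\le s\big(2R\|f_i\|-\tfrac14\big).$$
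Every $f$ in the range of $F^{[k]}+M$ therefore has a coordinate of norm at least $1/(8R)$. Hence (ii) fails. □

REMARK 4.4. Theorem 4.5 treats nonlinear operators and Banach spaces, but it uses more test problems than [7], so it does not contain that result. Subdifferentials alone would not suffice in (ii). By Ekeland's principle, $-I+\partial\varphi$ has dense range in a Hilbert space for every proper lower semicontinuous convex $\varphi$ with bounded domain.

Finally, the size $k$ cannot be bounded in advance in condition (ii) of Theorems 4.3 and 4.5.

EXAMPLE 4.1. Fix $k_0\ge1$, and let $H=\ell_2$ and $r=1/(10k_0)$. For $m\le\infty$ put
$$T_mv=(1+r)\sum_{n\le m}\big(1-\|v-e_n\|/r\big)_+e_n .$$
The mapping $G=I-T_\infty$ is Lipschitz. It is not quasimonotone, since $\langle Ge_n,e_n\rangle=-r$. Nevertheless, $G^{[k]}+M$ is onto for every $k\le k_0$ and every maximal monotone $M$.

To prove this, absorb the right-hand side into $M$ and suppose that $G^{[k]}+M$ has no zero. Schauder's theorem gives a bounded sequence $(v^m)$ with $0\in(I-T_m)^{[k]}v^m+Mv^m$. For each $m$, some coordinate $v_i^m$ lies within $r$ of an $e_n$ with $n>m$, and then $T_mv_i^m=0$. Pass to a subsequence on which this index $i=i_0$ is fixed and the indices $n$ are distinct.

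Passing to a further subsequence, we may assume that each $i\ne i_0$ is of one of two kinds. Either $T_mv_i^m$ converges, or the points $v_i^m$ lie within $r$ of distinct vectors $e_n$. For $m\ne m'$ put
$$q_i=\langle(I-T_m)v_i^m-(I-T_{m'})v_i^{m'},\,v_i^m-v_i^{m'}\rangle .$$
Monotonicity of $M$ gives $\sum_iq_i\le0$. On the other hand, $q_{i_0}\ge(\sqrt2-2r)^2>1$. For indices of the first kind, $\liminf q_i\ge0$ as $m,m'\to\infty$. For those of the second kind,
$$\sqrt2-2r\le\|v_i^m-v_i^{m'}\|\le2,\qquad \|T_mv_i^m-T_{m'}v_i^{m'}\|\le\sqrt2(1+r),$$
so $q_i\ge-8r$. Since $8kr<1$, this is a contradiction. For Theorem 4.3, take $F=G+\alpha I$.
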